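# On the Exact Law of One-Dimensional Unbalanced Wasserstein Distances between Poisson Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Two samples recorded on the same window at different rates usually differ in size, so a transport distance between them must leave points unmatched. Charging a fixed penalty per unmatched point gives the unbalanced 1-Wasserstein distance, known in neuroscience as the Victor–Purpura distance. We determine its entire distribution for independent Poisson samples on a bounded interval, for every penalty.

For arbitrary integrable rates, its Laplace transform is obtained from a closed linear system. This rests on a pathwise identity: the exponential of the optimal cost is a product of linear operators, one for each spike and each gap. For constant rates, we express the joint Laplace transform in distance and window length through the resolvent of one explicit Hankel operator. This gives the long-window mean, Gaussian fluctuations and large deviation rate. Finally, when the penalty is of the order of the spacing between points, the distance converges to a pointwise functional of the two densities. Its excess over the value for the pooled density is at least a weighted triangular discrimination.

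## 1 Introduction

Jang et al. (2025) ask how the Wasserstein distance between finite samples responds to pointwise density differences when the supports overlap, and whether it is smallest when the densities agree. They compute the expected distance between the first $N$ spikes of two Poisson processes. However, $N$ spikes of rate $\lambda$ fill roughly $[0,N/\lambda]$, so a rate difference in their model is also a support difference. Observing both trains on one window separates the two effects, but the spike counts then differ. The standard distance for this situation is that of Victor and Purpura (1996), which allows spikes to be deleted as well as moved.

Deletion makes the problem harder, because sorting no longer gives the optimal matching. Exact means are known for the sorted matching (Kranakis 2014; Caracciolo et al. 2019; Jang et al. 2025). With excess points or penalties, Akbarpour et al. (2021) bound the order of the mean, and Zhai, Shen, and Ouyang (2024) approximate the mean for unequal sample sizes. Chicharro, Kreuz, and Andrzejak (2011) study how the Victor–Purpura distance discriminates Poisson trains. Error probabilities for such discrimination depend on the distribution of the distance, for which we know of no earlier exact description.

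We give one for independent Poisson trains, with any finite window and any penalty. Theorem 3.1 is a transform formula for constant rates. Theorem 3.5 is a linear system for arbitrary integrable rates, and so covers all combinations of rate and support differences on a bounded window. These descriptions are exact but not elementary: the first involves a linear integral equation and the second a linear evolution equation. From the first we derive the Gaussian and large deviation behavior on long windows. We also obtain a quantitative answer to the minimality question for the unbalanced distance.

The proofs start from the concave value function that Jabłoński and Marciniak-Czochra (2013) use to compute the distance. Our main observation is that its exponential evolves linearly once it is split according to slope. This device is related to kinetic formulations of conservation laws (Brenier 1984; Lions, Perthame, and Tadmor 1994). We also follow the count difference one level at a time, as is common for matchings on the line (Holroyd, Janson, and Wästlund 2022). The resulting recursion is of the alternating Lindley type (Vlasiou 2007).

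Section 2 defines the distance, Section 3 states the results, and Section 4 checks the main formula on small samples. Appendix A contains the proofs.

## 2 Background

For disjoint finite sets $X,Y\subset(0,\infty)$ and a penalty $h>0$, define

$$W_h(X,Y)=\min_{\mathcal M}\Big\{\sum_{(x,y)\in \mathcal M}|x-y|+h\big(|X|+|Y|-2|\mathcal M|\big)\Big\},$$

where $\mathcal M$ ranges over partial matchings. The Victor–Purpura distance with shift cost $q=1/h$ is $W_h/h$. If $|X|=|Y|=N$ and $2h$ exceeds the diameter of $X\cup Y$, then $W_h/N$ is the distance studied by Jang et al.

The dual form is

$$W_h(X,Y)=\max\Big\{\sum_{x\in X}\phi(x)-\sum_{y\in Y}\phi(y):\ \phi\text{ is 1-Lipschitz},\ |\phi|\le h\Big\}\tag{1}$$

(Piccoli and Rossi 2016). This is Kantorovich–Rubinstein duality for the metric $\min(|x-y|,2h)$, with an extra point at distance $h$ from all others. In particular, adding one spike changes $W_h$ by at most $h$.

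For $|v|\le h$, let $F_t(v)$ be the maximum in (1) when only the spikes in $[0,t]$ are counted and $\phi(t)=v$. Then $F_0=0$, and

$$F_t(v)=F_{t-}(v)+v\ \ \text{ if }t\in X,\qquad F_t(v)=F_{t-}(v)-v\ \ \text{ if }t\in Y.\tag{2}$$

If $(t,t+s]$ contains no spike, $F_{t+s}(v)$ is the maximum of $F_t$ over $[v-s,v+s]\cap[-h,h]$. By induction, $F_t$ is concave and piecewise linear with integer slopes. Writing $[L_t,R_t]$ for its set of maximizers, the spike-free step is

$$F_{t+s}(v)=\begin{cases}F_t(v+s),&v\le L_t-s,\\ \max F_t,&L_t-s\le v\le R_t+s,\\ F_t(v-s),&v\ge R_t+s.\end{cases}\tag{3}$$

## 3 Rate and Support Differences in the Law of the Distance

### 3.1 Encoding of Rate Differences

Let $X,Y$ be independent Poisson processes with constant rates $\lambda_1,\lambda_2>0$. Fix $h$, and let $W(T)$ be the distance between their restrictions to $[0,T]$. Put

$$\lambda=\lambda_1+\lambda_2,\qquad c=\sqrt{\lambda_1\lambda_2},\qquad \omega_\pm=\tfrac12\big(\sqrt{\lambda_1}\pm\sqrt{\lambda_2}\big)^2 .$$

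For real $\theta$, let $g$ solve

$$g'(t)=c^2\int_0^te^{-\theta s}g(s)\,g(t-s)\,ds,\qquad g(0)=1.\tag{4}$$

This function encodes the area under a busy period of an M/M/1 queue (Guillemin and Pinchon 1998). At $\theta=0$ it equals $I_1(2ct)/(ct)$, where $I_1$ is the modified Bessel function. Define a kernel and an operator on $C[-h,h]$ by

$$\kappa(t)=c\,e^{-(\lambda+p+\theta/2)t}g(t)\,\mathbf 1_{t>0},\qquad (Kf)(v)=\int_{-h}^h\kappa(v+v')f(v')\,dv'.$$

With $e_\alpha(v)=e^{\alpha v}$, set

$$P_\pm(\alpha)=\big[(I\mp K)^{-1}e_\alpha\big](h),\qquad D(p,\theta)=p+\sum_\pm\omega_\pm\left(1-\frac{P_\pm(-\theta/2)}{P_\pm(\theta/2)}\right).$$

**Theorem 3.1.** *For every real $\theta$, the function $D(\cdot,\theta)$ is meromorphic on $\mathbb C$, and*

$$\int_0^\infty e^{-pT}\,\mathbb E\big[e^{-\theta W(T)}\big]\,dT=\frac1{D(p,\theta)}\tag{5}$$

*throughout the open half-plane of convergence. If $\theta\ge0$ and $p>0$, then the integral converges, $\|K\|<1$, and $P_\pm(\theta/2)>0$.*

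**Proof.** See Appendix A.2. □

The expectation in (5) is continuous in $T$, so (5) determines the law of $W(T)$ for every $T$. The weight $\omega_-$ is the squared Hellinger distance between the two intensities, per unit time.

Moments are expressed through Fredholm determinants. For $0\le\ell\le h$, let $K_\ell$ be the operator with the same kernel on $[-\ell,\ell]$. Put

$$\tau(\ell)=\frac{\det(I+K_\ell)}{\det(I-K_\ell)}=\exp\Big(\sum_{n\text{ odd}}\frac2n\int_{[-\ell,\ell]^n}\kappa(v_1+v_2)\cdots\kappa(v_n+v_1)\,dv\Big),\tag{6}$$

taking the series as the definition. It converges when $p,\theta\ge0$ and near $(p,\theta)=(0,0)$. Set

$$M_\pm=\int_0^h\tau(\ell)^{\mp2}\,d\ell,\qquad m(p,\theta)=\omega_+M_++\omega_-M_- .$$

**The long-window case.** The dominant pole of (5) governs large $T$.

**Theorem 3.2.** *For every real $\theta$, the limit $\Lambda(\theta)=\lim_{T\to\infty}T^{-1}\log\mathbb E[e^{-\theta W(T)}]$ exists and is the largest real zero of $D(\cdot,\theta)$. The function $\Lambda$ is real analytic, and $W(T)/T$ satisfies the large deviation principle with rate function $x\mapsto\sup_\theta\{-\theta x-\Lambda(\theta)\}$.*

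*Moreover, $(W(T)-\gamma T)/\sqrt T$ converges in law to $\mathcal N(0,\sigma^2)$, where*

$$\gamma=m,\qquad \sigma^2=\omega_+M_+^2+\omega_-M_-^2+2m\,\partial_pm-2\,\partial_\theta m>0,$$

*with all quantities evaluated at $p=\theta=0$.*

**Proof.** See Appendix A.3. □

The next result shows how the mean responds to a rate difference.

**Proposition 3.3.**

*(i) If $T$ is an independent exponential time of rate $p>0$, then $\mathbb E[W(T)]=m(p,0)/p$.*

*(ii) Fix $\lambda$, $h$ and $p\ge0$. Then $m(p,0)$ is strictly increasing in $|\lambda_1-\lambda_2|$. Its value $m_0$ at equal rates satisfies $m_0<\lambda h$, and*

$$m(p,0)-m_0\ \ge\ \frac{(\lambda_1-\lambda_2)^2}{\lambda_1+\lambda_2}\Big(h-\frac{m_0}{\lambda}\Big).\tag{7}$$

*(iii) If $\lambda_1=\lambda_2=c$, then $\gamma\sim\dfrac{\Gamma(3/4)}{\Gamma(1/4)}\sqrt{8ch}$ as $h\to\infty$.*

**Proof.** See Appendix A.4. □

### 3.2 Encoding of Support Differences

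Write $\gamma_h(\lambda_1,\lambda_2)$ for the constant $\gamma$, and set $\gamma_h(a,0)=\gamma_h(0,a)=ha$. For $a>0$, let $\eta(a)=h-\gamma_h(a/2,a/2)/a$. This is positive by Proposition 3.3.

**Proposition 3.4.** *Let $\mu,\nu\ge0$ be integrable on $[0,T]$.*

*(i) Suppose both are constant on each of $k$ intervals partitioning $[0,T]$. Then independent Poisson processes with these rates satisfy*

$$\Big|\mathbb E[W_h]-\int_0^T\gamma_h(\mu,\nu)\,dt\Big|\le k\,h^2\sup(\mu+\nu).$$

*(ii) For independent Poisson processes with rates $N\mu$ and $N\nu$, the distance $W_{h/N}$ converges in $L^2$ to $\int\gamma_h(\mu,\nu)\,dt$ as $N\to\infty$. If $\mu,\nu$ are probability densities, the same holds for $N$ independent samples from each. The limit satisfies*

$$\int\gamma_h(\mu,\nu)\,dt-\int\gamma_h\Big(\frac{\mu+\nu}2,\frac{\mu+\nu}2\Big)dt\ \ge\ \int_{\mu+\nu>0}\frac{(\mu-\nu)^2}{\mu+\nu}\,\eta(\mu+\nu)\,dt .$$

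**Proof.** See Appendix A.5. □

Thus, at a fixed pooled density, the limit is minimal exactly when $\mu=\nu$ almost everywhere.

For a support shift, let $X$ have rate $\lambda_1$ on $[\Delta t,T+\Delta t]$ and $Y$ have rate $\lambda_2$ on $[0,T]$, where $0\le\Delta t\le T$. Part (i) gives

$$\mathbb E[W_h]=(T-\Delta t)\,\gamma_h(\lambda_1,\lambda_2)+\lambda h\,\Delta t$$

up to an error of at most $3\lambda h^2$. The first term comes from the overlap and the second from the support difference.

### 3.3 The Law for Time-Varying Rates

Fix $\theta\in\mathbb C$. Let $\mathcal B$ be the space of sequences $u=(u_k)_{k\in\mathbb Z}$ in $L^1[-h,h]$ with finite norm $\sum_k(1+|k|)\|u_k\|_1$. Each $u_k$ is extended by zero outside $[-h,h]$. Define

$$(Au)_k(v)=e^{-\theta v}u_{k-1}(v)\quad(k\in\mathbb Z),\qquad (U_su)_k(v)=u_k(v+s\operatorname{sgn}k)\quad(k\ne0),$$

and define the remaining component $(U_su)_0$ by

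$$\sum_k(U_su)_k=\sum_ku_k-\theta\int_0^s\sum_{k\neq0}|k|\,(U_ru)_k\,dr.\tag{8}$$

The operators $A^{\pm1}$ and $U_s$ are linear and bounded, with $\|U_s\|\le2+|\theta|s$. Let $\mathbf e\in\mathcal B$ have $\mathbf e_0\equiv1$ and all other components zero.

**Theorem 3.5.**

*(i) Let $X,Y\subset(0,T]$ be any disjoint finite sets, with merged spike times $t_1<\dots<t_n$. Put $\epsilon_i=1$ if $t_i\in X$ and $\epsilon_i=-1$ otherwise. Then*

$$U_{T+2h-t_n}A^{\epsilon_n}\cdots U_{t_2-t_1}A^{\epsilon_1}U_{t_1}\,\mathbf e=e^{-\theta W_h(X,Y)}\,\mathbf e .$$

*(ii) Let $X,Y$ be independent Poisson processes with integrable rates $\mu(t),\nu(t)$ vanishing outside $[0,T]$. With $w=\sum_k u_k$, consider the linear system*

$$\begin{aligned}\partial_tu_k&=\operatorname{sgn}(k)\,\partial_vu_k+\mu\,(e^{-\theta v}u_{k-1}-u_k)+\nu\,(e^{\theta v}u_{k+1}-u_k),\qquad k\ne0,\\ \partial_tw&=-\theta\sum_k|k|u_k+\big[\mu\,(e^{-\theta v}-1)+\nu\,(e^{\theta v}-1)\big]w,\end{aligned}\tag{9}$$

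*with $u(0)=\mathbf e$ and $u_k(t,h\operatorname{sgn}k)=0$ for $k\ne0$. It has a unique locally bounded mild solution in $\mathcal B$, in the sense of (16) below. For almost every $v$,*

$$\mathbb E\big[e^{-\theta W_h(X,Y)}\big]=w(T+2h,v).$$

**Proof.** See Appendix A.6. □

Fixed sample sizes are also covered. For probability densities $\mu,\nu$, apply (ii) to the rates $a\mu$ and $b\nu$. The coefficient of $a^Nb^{N'}/(N!\,N'!)$ in $e^{a+b}w(T+2h,v)$ is then the Laplace transform of the distance between $N$ samples from $\mu$ and $N'$ samples from $\nu$.

## 4 Worked Examples

We check (5) against direct calculation. Fix $z=p+\lambda$ and expand in the rates. The coefficient of $\lambda_1^i\lambda_2^j$ on the left of (5) integrates $e^{-\theta W}$ over all arrangements of $i$ spikes of $X$ and $j$ spikes of $Y$. Each gap of length $t$, including the two end gaps, has weight $e^{-zt}$.

**One spike in each train.** To first order in $c$, we have $\kappa(t)=ce^{-(z+\theta/2)t}$. Up to terms of degree three in the rates,

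$$D=z-\lambda e^{-\theta h}-2\lambda_1\lambda_2\int_0^{2h}e^{-zt}\big(e^{-\theta t}-e^{-2\theta h}\big)dt .$$

The coefficient of $\lambda_1\lambda_2$ in $1/D$ is therefore $2z^{-2}\int_0^\infty e^{-zt-\theta\min(t,2h)}dt$. This agrees with the cost $\min(t,2h)$ of two spikes at distance $t$.

**Two spikes against one.** Let $\theta>0$ and $h\to\infty$. The second-order terms of the Neumann series show that the coefficient of $\lambda_1^2\lambda_2$ in $D$ is asymptotic to $2e^{-\theta h}/((z+\theta)(2z+\theta))$. Its coefficient in $1/D$ is then asymptotic to

$$e^{-\theta h}\left[\frac2{z^3(z+\theta)}+\frac2{z^3(2z+\theta)}\right].$$

The first term is the contribution of the orders $XXY$ and $YXX$. The second is that of $XYX$, where the middle spike is matched across the shorter gap.

## 5 Conclusion

The unbalanced one-dimensional Wasserstein distance is a minimum over matchings, yet its exponential obeys a linear recursion. Averaging the recursion gives the law of the distance for independent Poisson samples with arbitrary integrable rates on a bounded window. For constant rates, one Hankel operator determines the law and its long-window asymptotics. When the penalty is comparable to the spacing between points, the distance measures pointwise density differences, even for identical supports.

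## A Derivations and Proofs

For constant rates, write $Z(T)=\mathbb E[e^{-\theta W(T)}]$, and let $\hat Z$ be the left side of (5). Let $S_t=|X\cap[0,t]|-|Y\cap[0,t]|$. For the Mecke formula and the Poisson Poincaré inequality, see Last and Penrose (2017).

### A.1 The Kernel and Its Resolvent

The solution of (4) satisfies

$$\mathbb E\Big[e^{-\theta\int_0^tS_r\,dr};\ S\ge0\text{ on }[0,t],\ S_t=0\Big]=e^{-\lambda t}g(t).\tag{10}$$

To see this, define $g$ by (10). A contributing path with $2n$ jumps has density $c^{2n}e^{-\lambda t}$. Splitting off its first excursion gives

$$g(t)=1+c^2\iint_{0<r<s<t}e^{-\theta(s-r)}g(s-r)\,g(t-s)\,dr\,ds .$$

This Volterra equation has a unique solution and is equivalent to (4).

The path expansion shows that $g$ is entire in $\theta$, and positive and nonincreasing in real $\theta$. At $\theta=0$, counting Dyck paths gives $g(t)=I_1(2ct)/(ct)$. For $\zeta\ge2c$, taking Laplace transforms in (4) shows that

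$$y=\int_0^\infty e^{-\zeta t}\,\frac{I_1(2ct)}t\,dt\quad\text{is the root in }(0,1]\text{ of }\ y+y^{-1}=\zeta/c.\tag{11}$$

Hence $\|K\|\le\int_0^{2h}\kappa<1$ when $p,\theta\ge0$. By continuity, this also holds for real $(p,\theta)$ near $(0,0)$.

The next lemma is an instance of the classical relation between Hankel determinants and inverse scattering (Dyson 1976; see also Ferrari and Spohn 2005). We give a direct proof.

**Lemma A.1.** *Let $p,\theta$ be real with $\int_0^{2h}\kappa<1$. Define $P_\pm(\alpha;\ell)$ with $\ell$ in place of $h$, and put $\varphi_\pm=\tau^{\mp1}P_\pm$. Then, on $[0,h]$,*

$$\partial_\ell\varphi_\pm=\alpha\,\tau^{\mp2}\varphi_\mp,\qquad \varphi_\pm(\alpha;0)=1.\tag{12}$$

**Proof.** We have $P_\pm=\sum_{n\ge0}(\pm1)^nE_n$, where $E_0=e^{\alpha\ell}$ and

$$E_n(\alpha;\ell)=\int_{v_1,\dots,v_n\le\ell}\kappa(\ell+v_1)\kappa(v_1+v_2)\cdots\kappa(v_{n-1}+v_n)\,e^{\alpha v_n}dv .$$

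The constraints $v_i\ge-\ell$ hold automatically, because $\kappa$ vanishes on $(-\infty,0]$. Let $Q_1(\ell)=\kappa(2\ell)$, and for $n\ge2$ let

$$Q_n(\ell)=\int_{v_1,\dots,v_{n-1}\le\ell}\kappa(\ell+v_1)\kappa(v_1+v_2)\cdots\kappa(v_{n-1}+\ell)\,dv .$$

Splitting the $n$-th integral in (6) according to its largest coordinate shows that it equals $n\int_0^\ell Q_n$. Thus $\tau'/\tau=2\sum_{n\text{ odd}}Q_n$.

In $E_n$, substitute $v_i=y_i+(-1)^i\ell$. The integrand of $e^{-(-1)^n\alpha\ell}E_n$ is then independent of $\ell$. The constraints become $y_i\le0$ for even $i$ and $y_i\le2\ell$ for odd $i$.

Split this integral according to the index $i$ and the value $2\ell'$ of the largest odd-indexed coordinate. Here $0<\ell'\le\ell$, since $y_1>0$. Undoing the substitution with $\ell'$ in place of $\ell$ gives $v_i=\ell'$, so the integral factors at that coordinate. For $n\ge1$,

$$e^{-(-1)^n\alpha\ell}E_n(\alpha;\ell)=2\sum_{i\le n,\ i\text{ odd}}\int_0^\ell e^{-(-1)^n\alpha\ell'}Q_i(\ell')\,E_{n-i}(\alpha;\ell')\,d\ell'.$$

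Therefore, for all $n\ge0$,

$$\partial_\ell E_n=(-1)^n\alpha E_n+2\sum_{i\le n,\ i\text{ odd}}Q_iE_{n-i}.$$

Both $E_n$ and $Q_n$ decay geometrically in $n$, uniformly in $\ell\le h$. Multiplying by $(\pm1)^n$ and summing gives $\partial_\ell P_\pm=\alpha P_\mp\pm(\tau'/\tau)P_\pm$, which is (12). ∎

It follows that $P_\pm(0;\ell)=\tau^{\pm1}$, and that $P_\pm(\alpha;\ell)\ge\tau^{\pm1}$ for $\alpha\ge0$.

At $\ell=h$, equation (12) also gives $\varphi_\pm=1+\alpha M_\pm+O(\alpha^2)$. For a fixed kernel, $\log(P_\pm(-\alpha)/P_\pm(\alpha))$ is odd in $\alpha$, so it equals $-2\alpha M_\pm+O(\alpha^3)$. Consequently, near any point $(p,0)$ with $p\ge0$,

$$D(p,\theta)=p+\theta\,m(p,\theta)-\frac{\theta^2}2\sum_\pm\omega_\pm M_\pm^2+O(\theta^3).\tag{13}$$

### A.2 Proof of Theorem 3.1

**Step 1: following a breakpoint.** For $k\in\mathbb Z$, let

$$b_k(t)=-h+\operatorname{Leb}\{v:F_t'(v)\ge k\},$$

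so that $L_t=b_1(t)$ and $R_t=b_0(t)$. By (2), $b_k(t)=b_{k-1}(t-)$ at a spike of $X$, and $b_k(t)=b_{k+1}(t-)$ at a spike of $Y$. In particular, $W(t)=\max F_t$ jumps by $R_{t-}$ at a spike of $X$ and by $-L_{t-}$ at a spike of $Y$. It is constant between spikes.

By (3), each $b_k$ with $k\ge1$ decreases at unit speed between spikes until it reaches $-h$. The value $F_t(b_k(t))$ stays constant during this motion.

Fix $t$. For $r\le t$, put $k(r)=S_r-S_t+1$ and $\phi(r)=b_{k(r)}(r)$. Then $\phi$ does not jump at spikes, and $\phi(t)=L_t$. Call $s\in X\cap[0,t]$ an *opening* if $S_r\ge S_s=S_t$ for all $r\in[s,t]$. There is at most one opening.

If there is none, then $k\ge1$ on $[0,t]$. Since $F_0=0$, we have $\phi(0)=-h$, and hence $L_t=-h$.

If $s$ is an opening, then $\phi(s)=R_{s-}$ and

$$L_t=\max\{-h,\ R_{s-}-(t-s)\}.$$

Suppose also that $L_t>-h$. Summing the jumps of $F_r(\phi(r))$ and integrating by parts with $\phi'=-1$ gives

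$$W(t)=W(s-)+R_{s-}+\int_{(s,t]}\phi\,dS=W(s-)+R_{s-}+\int_s^t(S_r-S_s)\,dr .$$

Since $L_t=R_{s-}-(t-s)$, this can be written as

$$W(t)-\tfrac12L_t=W(s-)+\tfrac12R_{s-}+\int_s^t\big(S_r-S_s+\tfrac12\big)dr.\tag{14}$$

**Step 2: two integral equations.** We have $Z(t)\le\exp(\lambda t(e^{|\theta|h}-1))$. For large real $p$, we may therefore define finite measures on $[-h,h]$ by

$$\pi_1(f)=\int_0^\infty e^{-pt}\,\mathbb E\big[e^{-\theta(W(t)+R_t/2)}f(R_t)\big]dt,$$

$$\pi_2(f)=\int_0^\infty e^{-pt}\,\mathbb E\big[e^{-\theta(W(t)-L_t/2)}f(-L_t)\big]dt .$$

On $\{L_t>-h\}$, sum over the unique opening $s$ by the Mecke formula, and put $r=t-s$. The spikes after $s$ are independent of those before it. By (10) and (14), this event contributes to $\pi_2(f)$ the amount

$$\lambda_1\int_0^\infty e^{-ps}\,\mathbb E\Big[e^{-\theta(W(s)+R_s/2)}\int_0^{h+R_s}\frac{\kappa(r)}c\,f(r-R_s)\,dr\Big]ds=\frac{\lambda_1}c\,\pi_1(Kf).$$

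Together with the symmetry that exchanges $X$ and $Y$, this gives

$$\pi_2(f)=\pi_2(\{h\})f(h)+\frac{\lambda_1}c\,\pi_1(Kf),\qquad \pi_1(f)=\pi_1(\{h\})f(h)+\frac{\lambda_2}c\,\pi_2(Kf).$$

The combinations $\pi_\pm=\sqrt{\lambda_1}\,\pi_1\pm\sqrt{\lambda_2}\,\pi_2$ thus satisfy $\pi_\pm((I\mp K)f)=a_\pm f(h)$, with constants $a_\pm$ independent of $f$.

As $p\to\infty$, we have $\|K\|\to0$. So for large $p$ the inverses exist, $P_\pm(\theta/2)\ne0$, and $\pi_\pm(e_\alpha)=a_\pm P_\pm(\alpha)$. Since $\pi_1(e_{\theta/2})=\pi_2(e_{\theta/2})=\hat Z$, we obtain

$$\pi_\pm(e_{-\theta/2})=\big(\sqrt{\lambda_1}\pm\sqrt{\lambda_2}\big)\,\hat Z\,\frac{P_\pm(-\theta/2)}{P_\pm(\theta/2)}.$$

**Step 3: closing the equations.** The jump rule in Step 1 gives $Z(0)=1$ and

$$Z'(t)=\lambda_1\mathbb E\big[e^{-\theta(W(t)+R_t)}\big]+\lambda_2\mathbb E\big[e^{-\theta(W(t)-L_t)}\big]-\lambda Z(t).$$

Take Laplace transforms and use $\lambda_1\pi_1+\lambda_2\pi_2=\frac12\sum_\pm(\sqrt{\lambda_1}\pm\sqrt{\lambda_2})\pi_\pm$. This yields

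$$(p+\lambda)\hat Z-1=(\lambda_1\pi_1+\lambda_2\pi_2)(e_{-\theta/2})=\hat Z\sum_\pm\omega_\pm\frac{P_\pm(-\theta/2)}{P_\pm(\theta/2)}.$$

Since $\omega_++\omega_-=\lambda$, this is (5) for large $p$.

The operator $K$ is compact by the Arzelà–Ascoli theorem, and it is entire in $p$. By the analytic Fredholm theorem, $D(\cdot,\theta)$ is meromorphic. Analytic continuation extends (5) to the half-plane of convergence. For $\theta\ge0$ and $p>0$, the integral converges because $Z\le1$, and the remaining assertions were shown in A.1. ∎

### A.3 Proof of Theorem 3.2

**Regeneration.** Cut the merged spike train into clusters at every gap longer than $2h$. An optimal matching never crosses such a gap, so the distance is additive over clusters. Let $C_i$ be the cost of cluster $i$, and let $T_i$ be the time from its first spike to the first spike of the next cluster. The pairs $(T_i,C_i)$ are i.i.d. Put

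$$\Phi(p,\theta)=\mathbb E[e^{-pT_1-\theta C_1}].$$

Let $z=p+\lambda>0$. In $\hat Z$, every gap of length $t$ is integrated against $e^{-zt}$. An end gap contributes $1/z$, and a gap between clusters contributes $e^{-2hz}/z$. Summing over the number of clusters gives the following identity in $(0,\infty]$:

$$\hat Z=\frac1z\Big(1+e^{2hz}\sum_{j\ge1}\Phi^j\Big).\tag{15}$$

**The dominant zero.** Fix $\theta$. For large $p$, $\hat Z$ is finite, so $\Phi<1$. Solving (15) for $\Phi$ and applying Theorem 3.1 shows that $\Phi(\cdot,\theta)$ continues meromorphically to $\mathbb C$.

Its abscissa of convergence $p_0$ is at least $-\lambda$, because of the gap that ends a cycle. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence. So $p_0$ is a pole, and $\Phi$ decreases strictly from $\infty$ to $0$ on $(p_0,\infty)$.

Let $\Lambda(\theta)$ be the unique solution of $\Phi=1$. By (15), $\hat Z$ is finite exactly for $p>\Lambda(\theta)$, and it tends to infinity as $p\downarrow\Lambda(\theta)$. Thus $\Lambda(\theta)$ is the largest real zero of $D(\cdot,\theta)$.

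The set $\{\Phi<\infty\}$ is convex. It contains $(p,\theta)$ for $p>p_0$, and $(p,\theta\pm1)$ for large $p$. It therefore contains a neighborhood of $(\Lambda(\theta),\theta)$. Since $\partial_p\Phi<0$ there, the implicit function theorem shows that $\Lambda$ is real analytic.

**Large deviations.** Requiring an empty interval of length $2h$ gives

$$Z(T+2h+T')\ge e^{-2h\lambda}Z(T)Z(T').$$

Hence $\log Z(T-2h)-2h\lambda$ is superadditive and locally bounded on $[2h,\infty)$. By Fekete's lemma, $T^{-1}\log Z(T)$ converges. Its limit is the abscissa of convergence of $\hat Z$, namely $\Lambda(\theta)$. Since $\Lambda$ is finite and differentiable on $\mathbb R$, the Gärtner–Ellis theorem gives the large deviation principle.

**Gaussian fluctuations.** Since $\Lambda(0)=0$, the pair $(T_1,C_1)$ has exponential moments. The cluster in progress at time $T$ contributes at most $h$ times its size. Cluster sizes are geometric, and at most $1+T/(2h)$ clusters start by time $T$. This contribution is therefore $O(\log T)$ in probability.

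The renewal–reward central limit theorem (Asmussen 2003, Chapter VI) now gives the Gaussian limit, with

$$\gamma=\frac{\mathbb E[C_1]}{\mathbb E[T_1]},\qquad \sigma^2=\frac{\mathbb E[(C_1-\gamma T_1)^2]}{\mathbb E[T_1]}.$$

Here $\gamma>0$, and the final gap of a cycle is nondegenerate and independent of the cluster. So $\sigma^2>0$.

Differentiating $\Phi(\Lambda(\theta),\theta)=1$ twice gives $\Lambda(\theta)=-\gamma\theta+\sigma^2\theta^2/2+O(\theta^3)$. Substitute this into $D(\Lambda(\theta),\theta)=0$ and use (13). The coefficients of $\theta$ and $\theta^2$ give the stated formulas. ∎

### A.4 Proof of Proposition 3.3

**(i)** Differentiate (5) at $\theta=0$ and use (13). This gives $\int_0^\infty e^{-pT}\mathbb E[W(T)]\,dT=m(p,0)/p^2$.

**(ii)** Take $\theta=0$, and put $\rho=2c/\lambda\in(0,1]$ and $\Theta=\log\tau$. Then

$$m(p,0)=\lambda\int_0^hf(\rho,\Theta(\ell))\,d\ell,\qquad f(\rho,\Theta)=\cosh2\Theta-\rho\sinh2\Theta .$$

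At fixed $\lambda$ and $p$, the ratio $\kappa/c$ increases with $c$. By (6), $\Theta/\rho$ increases with $\rho$.

Since $P_\pm(0;\ell)=e^{\pm\Theta}$, the sums of $E_n(0;\ell)$ over even and odd $n$ are $\cosh\Theta$ and $\sinh\Theta$, respectively. With $y=\int_0^\infty\kappa$, we have $E_{n+1}(0;\ell)\le yE_n(0;\ell)$, so $\tanh\Theta\le y$. By (11),

$$\tanh2\Theta\le\frac{2y}{1+y^2}=\frac{2c}{\lambda+p}\le\rho .$$

The function $f(\rho,\cdot)$ is nonincreasing on the range where $\tanh2\Theta\le\rho$. So if $\rho<\rho'$ have corresponding values $0<\Theta\le\Theta'$, then

$$f(\rho,\Theta)>f(\rho',\Theta)\ge f(\rho',\Theta').$$

This proves strict monotonicity.

For (7), let $\Theta_0$ correspond to $\rho=1$. Then $m_0=\lambda\int_0^he^{-2\Theta_0}d\ell<\lambda h$, and $2\Theta/\rho\le2\Theta_0$. The function $\psi(r)=\cosh\rho r-\rho^{-1}\sinh\rho r$ satisfies $\psi(0)=1$ and

$$(e^r\psi)'=e^r(\rho-\rho^{-1})\sinh\rho r\le0\qquad(r\ge0).$$

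Thus $\psi(r)\le e^{-r}$, and

$$1-f(\rho,\Theta)=\rho^2\int_0^{2\Theta/\rho}\psi(r)\,dr\le\rho^2\big(1-e^{-2\Theta_0}\big).$$

Integrating over $\ell$ gives $\lambda h-m\le\rho^2(\lambda h-m_0)$. This is (7), because $1-\rho^2=(\lambda_1-\lambda_2)^2/\lambda^2$.

**(iii)** We use a Tauberian theorem of Kasahara (1975). Consider a string with mass function $\mathsf m(\xi)$. Let $\chi_0,\chi_1$ solve $\frac d{d\mathsf m}\frac{d\chi}{d\xi}=\zeta\chi$, with initial value and slope $(1,0)$ and $(0,1)$, respectively. Let $H(\zeta)$ be the limit of $\chi_1/\chi_0$ at the far end of the string. The theorem states that if $0<\beta<1$, $B>0$, and

$$H(\zeta)\sim\{\beta(1-\beta)\}^{-\beta}\,\frac{\Gamma(1+\beta)}{\Gamma(1-\beta)}\,(B\zeta)^{-\beta}\qquad(\zeta\downarrow0),$$

then $\mathsf m(\xi)\sim B\xi^{1/\beta-1}$ as $\xi\to\infty$.

Take $p=\theta=0$ and $\lambda_1=\lambda_2=c$, so that Lemma A.1 holds for all $\ell$. Define a string by

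$$\xi=\int_0^\ell\tau^{-2},\qquad \mathsf m=\int_0^\ell\tau^2 .$$

By (12), $\varphi_+(\pm\alpha;\ell)=\chi_0\pm\alpha\chi_1$ with $\zeta=\alpha^2$.

For $\alpha>0$, let $y=\int_0^\infty e^{-\alpha t}\kappa(t)\,dt$. Since $\int_0^\infty\kappa=1$,

$$0\le y\,e^{\alpha v}-(K_\ell e_{-\alpha})(v)=e^{\alpha v}\int_{\ell+v}^\infty e^{-\alpha t}\kappa(t)\,dt\le e^{-\alpha\ell}.$$

Apply the positive operator $(I-K_\ell)^{-1}$ and evaluate at $\ell$. Using $1\le\tau\le P_+(\alpha;\ell)$, we get

$$\big|P_+(-\alpha;\ell)-yP_+(\alpha;\ell)\big|\le e^{-\alpha\ell}\tau\le e^{-\alpha\ell}P_+(\alpha;\ell).$$

Letting $\ell\to\infty$ and using (11) gives

$$H(\alpha^2)=\frac1\alpha\,\frac{1-y}{1+y}=\frac1{\sqrt{\alpha(\alpha+4c)}}.$$

The string has infinite length, because $\chi_1/\chi_0\le\xi$ while $H(0+)=\infty$. Put $G=\Gamma(1/4)/\Gamma(3/4)$. Kasahara's theorem with $\beta=1/4$ gives $\mathsf m\sim c^2G^4\xi^3/3$.

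Since $d\mathsf m/d\xi=\tau^4$ is increasing, the monotone density theorem gives $d\ell/d\xi=\tau^2\sim cG^2\xi$. Therefore $\ell\sim cG^2\xi^2/2$. Finally, $\gamma=2c\,\xi(h)\sim\sqrt{8ch}/G$. ∎

### A.5 Proof of Proposition 3.4

**(i)** Let $W^{(i)}$ be the distance on the $i$-th interval, and let $d(t)$ be the distance from $t$ to the interior cut points. Joining the matchings gives $W_h\le\sum_iW^{(i)}$.

Conversely, take an optimal potential in (1) on each interval and clip it to $[-d(t),d(t)]$. The clipped potentials join into one admissible function. Clipping changes each value by at most $(h-d(t))_+$. Taking expectations gives

$$0\le\sum_i\mathbb E[W^{(i)}]-\mathbb E[W_h]\le(k-1)h^2\sup(\mu+\nu).$$

For constant positive rates, $\mathbb E[W(T)]/T\to\gamma$ by Theorem 3.2. Uniform integrability holds because $W(T)$ is at most $h$ times the spike count. If a rate vanishes, the limit is immediate.

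Applying the displayed bound to many consecutive intervals of length $T$ therefore gives

$$\gamma T\le\mathbb E[W(T)]\le\gamma T+\lambda h^2.$$

Use this on each of the $k$ intervals and combine it with the first bound to obtain (i).

**(ii)** Rescaling time gives $\gamma_{h/N}(Na,Nb)=\gamma_h(a,b)$. For step functions, (i) shows that the mean converges, with error $O(1/N)$.

Now couple two pairs of Poisson processes by sharing the common parts of their intensities. Each unshared spike changes $W_{h/N}$ by at most $h/N$. So $\mathbb E[W_{h/N}]$ is $h$-Lipschitz in $(\mu,\nu)\in L^1\times L^1$, uniformly in $N$. Likewise, $\gamma_h$ is $h$-Lipschitz in each argument. Approximation by step functions proves convergence of the mean in general.

The Poisson Poincaré inequality gives

$$\operatorname{Var}[W_{h/N}]\le \frac{h^2}{N}\int(\mu+\nu)\,dt,$$

so the convergence holds in $L^2$. Passing to exactly $N$ samples adds or removes a number of points that is $O(\sqrt N)$ in $L^2$. This changes the distance by $O(N^{-1/2})$ in $L^2$.

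The final inequality is (7) with $p=0$, integrated over $t$. Where exactly one rate vanishes, (7) holds with equality. ∎

### A.6 Proof of Theorem 3.5

**(i)** Define $\Psi(t)\in\mathcal B$ by

$$\Psi_k(t,v)=e^{-\theta F_t(v)}\,\mathbf 1\{F_t'(v)=k\}.$$

Then $\Psi(0)=\mathbf e$. By (2), $\Psi(t)=A\Psi(t-)$ at a spike of $X$, and $\Psi(t)=A^{-1}\Psi(t-)$ at a spike of $Y$.

Suppose $(t,t+s]$ contains no spike. By (3), pieces of positive slope move left and pieces of negative slope move right, keeping their values. Thus $\Psi_k(t+s)=(U_s\Psi(t))_k$ for $k\ne0$.

Formula (3) also gives $\partial_sF_{t+s}(v)=|F_{t+s}'(v)|$ almost everywhere. Hence

$$\partial_s\sum_k\Psi_k(t+s)=\partial_se^{-\theta F_{t+s}}=-\theta\sum_k|k|\,\Psi_k(t+s).$$

Integrating gives (8), so $\Psi(t+s)=U_s\Psi(t)$ in every component.

The product in (i) is therefore $\Psi(T+2h)$. By (1) and (3), $F_{T+2h}$ is the constant $W_h(X,Y)$. This proves (i).

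**(ii)** Let $\Pi(s,t)=\exp(-\int_s^t(\mu+\nu))$. When the rates vanish, (9) with its boundary conditions is solved by $U_t$. The mild form of (9) is thus

$$u(t)=\Pi(0,t)\,U_t\mathbf e+\int_0^t\Pi(s,t)\,U_{t-s}\big(\mu(s)A+\nu(s)A^{-1}\big)u(s)\,ds.\tag{16}$$

By Gronwall's inequality, it has at most one locally bounded solution.

If there are $n$ spikes in total, then $\|\Psi(t)\|\le2h(1+n)e^{|\theta|hn}$. So $u(t)=\mathbb E[\Psi(t)]$ exists in $\mathcal B$ and is bounded. Decompose $\Psi(t)$ according to the last spike in $[0,t]$, and apply the rules from (i) together with the Mecke formula. The event of no spike gives the first term of (16), and a last spike at time $s$ gives the integrand. Thus $u$ solves (16), and

$$u(T+2h)=\mathbb E\big[e^{-\theta W_h(X,Y)}\big]\,\mathbf e .\qquad∎$$
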